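# Surrogate posteriors for heavy-tailed simulators: a log* threshold for the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate Bayesian computation (ABC) with surrogate posteriors starts by fitting a mixture of $K$ Gaussians to $N$ simulations by maximum likelihood. Its convergence theory assumes a compact sample space, but the method is also used with Cauchy noise, for which every finite Gaussian mixture is at infinite Kullback–Leibler divergence from the simulator. In this work, we determine what the learning step does under Student-type tails with $\nu$ degrees of freedom and a lower bound on the component variances. For targets that are continuous Gaussian mixtures and $\nu<2$, the fit is consistent if and only if $K-\log^*N\to\infty$, where $\log^*$ is the iterated logarithm. The threshold is $\frac12\log^*N$ for $\nu=2$ and disappears for $\nu>2$. Below the threshold, every component diverges, the surrogate posterior forgets the observation, and ABC with a fixed tolerance returns the prior. If the components must have comparable covariances, the threshold for $\nu<2$ becomes an explicit power of $N$.

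**Keywords** Approximate Bayesian computation, surrogate posteriors, Gaussian mixtures, maximum likelihood, heavy tails, iterated logarithm.

## 1 Introduction

ABC replaces likelihood evaluations by comparisons between observed and simulated data. Forbes et al. (2021) proposed to compare data through surrogate posteriors. A Gaussian Locally Linear Mapping (GLLiM) model (Deleforge et al., 2015) with $K$ components is fitted to $N$ simulated pairs $(\theta,y)$. A new simulation is then accepted when its fitted posterior is within $\epsilon$ of that of the observation.

Their Theorem 2 states that the output converges to the true posterior as $\epsilon\to0$ and $K,N\to\infty$, with no relation imposed between $K$ and $N$. It requires a compact sample space and components bounded away from zero. They remark that this excludes GLLiM itself, and that they know of no suitable result for the Gaussian mixture maximum likelihood estimator (MLE).

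Their experiments point to a particular form of this gap. Two of them use Student noise, with $2.1$ and $1$ degrees of freedom. In the second, the expected log-likelihood of every finite Gaussian mixture is $-\infty$, so there is no best $K$-component approximation for the MLE to approach. What does the learning step converge to, and how many components does it need?

Our first contribution is an answer that is sharp up to a bounded number of components. Let $\log^*N$ be the number of successive logarithms needed to bring $N$ to at most 1. With fewer than two degrees of freedom, the tails of the learning set consume $\log^*N+O(1)$ components. The fit is consistent exactly when the number left over tends to infinity.

Our second contribution describes the fit when $K$ is too small, as any fixed $K$ eventually is. The MLE then gives up the centre of the distribution in order to cover the tails, and the surrogate posterior converges to a single Gaussian with the moments of the prior. Lastly, we show that two standard ways of regularizing the mixture likelihood behave very differently. A variance floor costs $\log^*N$ components, whereas adding a bound on variance ratios raises the cost to a power of $N$.

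Section 2 reviews earlier work and Section 3 sets up the estimator. The results are stated in Section 4 and applied to the two Student models in Section 5. Section 6 concludes, and the proofs are gathered in Section 7.

## 2 Related work

The theorem of Forbes et al. (2021) rests on the risk bound of Rakhlin et al. (2005), of order $1/K+1/\sqrt N$, for densities bounded above and below. Chong et al. (2024) remove the lower bound by modifying the likelihood, but keep a compact domain.

On unbounded domains, Genovese and Wasserman (2000) obtain rates for Gaussian mixture sieves that grow at a prescribed speed. Zhang (2009) allows heavy-tailed mixing distributions for the nonparametric MLE of a location mixture, whose number of components is unrestricted. These are sufficient conditions. Matching bounds on the number of components are given by Ma et al. (2024) for approximating light-tailed location mixtures.

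For fixed $K$, Coretto and Hennig (2025) prove that the constrained MLE converges to its population version. With Gaussian components, their assumptions require a finite second moment.

The closest negative results are those of Hennig (2004), who shows that a few added outliers make mixture components break down, and of Blanchard et al. (2025), who show that $k$-means can be inconsistent when the variance is infinite. In both, isolated extreme points capture components. Here, each captured component serves a whole range of scales, and the problem is to count these ranges. We know of no earlier result that does so.

Fitting a long tail one scale at a time is an idea used by Feldmann and Whitt (1998) for exponential mixtures. Our passage from likelihood to $L_1$ error follows Pfanzagl (1988).

## 3 Surrogate posteriors from Gaussian mixtures

Let $x=(\theta,y)\in\mathbb R^\ell\times\mathbb R^d$ have density $\pi(\theta,y)=\pi(\theta)f_\theta(y)$. Let $P_N$ denote the empirical average over $N$ independent copies of $x$. We assume throughout:

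**(A1)** The joint density is bounded and $\mathbb E\|\theta\|^4<\infty$.

**(A2)** For some $\nu>0$, the function $(1+\|y\|)^{d+\nu}\pi(y)$ is bounded above and away from zero.

Both hold if $y=F(\theta)+\varepsilon$, where $F$ is bounded, the prior density is bounded and compactly supported, and $\varepsilon$ is independent multivariate Student noise with $\nu$ degrees of freedom.

The unconstrained mixture likelihood is unbounded, so we fix a variance floor $\sigma^2>0$. Let $\mathcal H$ be the Gaussian densities on $\mathbb R^{\ell+d}$ with covariance $\succeq\sigma^2I$. Means and covariances are otherwise free. Let $\mathcal C_K$ be the mixtures of at most $K$ members of $\mathcal H$, and $\mathcal C$ the mixtures with an arbitrary mixing distribution. The MLE is any measurable choice
$$p^{K,N}\in\arg\min_{p\in\mathcal C_K}R_N(p),\qquad R_N(p)=-P_N\log p .$$

Write $p=\sum_kw_kg_k$ with positive weights, and let $\mathcal N(c_k,\Gamma_k)$ be the $y$-marginal of $g_k$. The GLLiM surrogate posterior is
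$$p(\theta\mid y)=\sum_k\eta_k(y)\,g_k(\theta\mid y),\qquad \eta_k(y)\propto w_k\,\mathcal N(y;c_k,\Gamma_k).\tag{1}$$
We order the components by increasing value of
$$h_k=\tfrac12\log\det(\Gamma_k/\sigma^2)\ge0,$$
and put $h_k=\infty$ when $k$ exceeds their number.

The MLE exists, because one Expectation-Maximization (EM) step leads into a compact set of parameters without decreasing the likelihood. The M-step has a unique solution, so the MLE is a fixed point of EM. With $r_k=w_kg_k/p$, the weight and mean of $g_k$ therefore satisfy
$$w_k=P_Nr_k,\qquad \mu_k=P_N[r_kx]/w_k.\tag{2}$$
Its covariance is obtained from $S_k=P_N[r_k(x-\mu_k)(x-\mu_k)^\top]/w_k$ by raising the eigenvalues below $\sigma^2$ to $\sigma^2$.

The distance $D$ is either $L_2$ or $\mathrm{MW}_2$ (Delon and Desolneux, 2020). The square of the latter is the minimum of $\sum_{k,l}w_{kl}W_2^2(g_k,g'_l)$ over couplings of the two weight vectors, and $\mathrm{MW}_2\ge W_2$. The ABC quasi-posterior is
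$$q^{K,N}_\epsilon(\theta\mid y)=\frac1{\alpha(y)}\int \mathbf 1_{\{D(p^{K,N}(\cdot\mid y),\,p^{K,N}(\cdot\mid z))\le\epsilon\}}\,\pi(\theta\mid z)\,\pi(z)\,dz,\tag{3}$$
where the normalizing constant $\alpha(y)$ is the acceptance probability.

## 4 Theoretical properties

In this section $K=K(N)\geq1$ is a deterministic sequence, and limits are taken as $N\to\infty$.

### 4.1 Convergence of the fitted mixture

Write $\mathrm{KL}(\pi,\mathcal C)=\inf_{g\in\mathcal C}\mathrm{KL}(\pi,g)$, and define
$$\kappa(N)=\begin{cases}\log^*N,&\nu<2,\\ \frac12\log^*N,&\nu=2,\\ 0,&\nu>2.\end{cases}$$

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If $K-\kappa(N)\to\infty$, then*
$$\|p^{K,N}-\pi\|_1^2\le4\,\mathrm{KL}(\pi,\mathcal C)+o_P(1).\tag{4}$$

*(ii) If $\|p^{K,N}-\pi\|_1\to0$ in probability, then $K-\kappa(N)\to\infty$.*

*In particular, for $\pi\in\mathcal C$, the MLE is consistent if and only if $K-\kappa(N)\to\infty$.*

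No upper bound on $K$ is needed. The condition $\pi\in\mathcal C$ is the analogue of assumption (B1) of Forbes et al. (2021). It holds for any simulator once $\mathcal N(0,\sigma^2I)$ noise is added to $x$. Without it, the term $\mathrm{KL}(\pi,\mathcal C)$ still tends to zero as $\sigma\to0$. The bound passes to the surrogate posteriors through
$$\int\|p(\cdot\mid y)-\pi(\cdot\mid y)\|_1\,\pi(y)\,dy\le2\|p-\pi\|_1.\tag{5}$$

**Sketch of the proof of Theorem 1.** For $\nu\le2$, set
$$(\psi,\beta)=\Big(\log,\ \frac{d(2-\nu)}{2\nu}\Big)\ \text{ if }\nu<2,\qquad(\psi,\beta)=\Big(\log\log,\ \frac d2\Big)\ \text{ if }\nu=2 .$$
A component that reaches observations of tail probability $1/n'$ has $h_k$ at least about $\beta\psi(n')$. If it serves a fraction $1/n$ of the sample, it adds about $\beta\psi(n')/n$ to $R_N$. This is bounded only when $n\gtrsim\psi(n')$. Starting from $n'=N$, each component thus applies $\psi$ once, and $\kappa(N)$ components are used before the centre is reached. The complete proof is in Section 7.1.

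### 4.2 Limit of the surrogate posteriors below the threshold

We write $\psi^{(j)}$ for the $j$-th iterate of $\psi$, and $\psi^{(-j)}$ for its inverse.

**Theorem 2.** *Assume (A1), (A2), $\nu\le2$ and $K-\kappa(N)\to-\infty$, so that $\Lambda=\psi^{(K)}(N)\to\infty$.*

*(i) In probability, $w_1\to1$ and $\|p^{K,N}-\pi\|_1\to2$. Moreover, for every eigenvalue $\lambda$ of $\Gamma_1$,*
$$R_N(p^{K,N})=\beta\Lambda+O_P(\log\Lambda),\qquad\log\lambda=\frac{2\beta}{d}\Lambda+O_P(\log\Lambda),$$
*and $h_m\ge(1-o_P(1))\,\beta\,\psi^{(K+1-m)}(N)$ uniformly in $m\le K$.*

*(ii) Suppose also that the prior has mean $m_0$ and covariance $\Sigma_0\succ\sigma^2I$. Then, for both distances $D$ and every $L<\infty$,*
$$\sup_{\|y\|\le L}D\big(p^{K,N}(\cdot\mid y),\,\mathcal N(m_0,\Sigma_0)\big)\to0\quad\text{in probability.}$$

For fixed $K$ and $\nu<2$, the best achievable loss therefore grows like the $K$-fold logarithm of $N$.

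### 4.3 Convergence of the ABC quasi-posterior

**Theorem 3.** *Assume (A1) and (A2), and let $D$ be $L_2$ or $\mathrm{MW}_2$.*

*(i) If $\pi\in\mathcal C$ and $K-\kappa(N)\to\infty$, then*
$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\ \mathbb E\int\|q_\epsilon^{K,N}(\cdot\mid y)-\pi(\cdot\mid y)\|_1\,\pi(y)\,dy=0 .$$

*(ii) Under the conditions of Theorem 2(ii), for every $\epsilon>0$,*
$$\lim_{N\to\infty}\ \mathbb E\iint|q_\epsilon^{K,N}(\theta\mid y)-\pi(\theta)|\,\pi(y)\,d\theta\,dy=0 .$$

**Remark.** By a diagonal argument, each conclusion also holds along some sequence $\epsilon_N\to0$. Taking $K=\lceil\kappa(N)/2\rceil$ in (ii) gives $\epsilon\to0$ and $K,N\to\infty$ with a quasi-posterior that converges to the prior. The unrestricted limit in Theorem 2 of Forbes et al. (2021) therefore cannot be extended to GLLiM with $\nu\le2$. Their theorem is not contradicted, since its hypotheses exclude this case.

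### 4.4 Components with comparable covariances

The likelihood is often regularized by imposing a common covariance, or by bounding the ratio of any two covariance eigenvalues (Hathaway, 1985; Coretto and Hennig, 2025). Let $\mathcal C'_K$ be the subset of $\mathcal C_K$ defined by either constraint, with a fixed bound in the second case.

**Theorem 4.** *Assume (A1), (A2) and $\nu<2$. Let $p^{K,N}$ minimize $R_N$ over $\mathcal C_K'$. Put $\gamma=\beta/(1+\beta)$ and let $\delta>0$.*

*(i) If $K\ge N^{\gamma+\delta}$, then (4) holds.*

*(ii) If $K\le N^{\gamma-\delta}$, then $\|p^{K,N}-\pi\|_1\to2$ in probability.*

## 5 Illustration on two Student models

The ill-posed inverse problem of Forbes et al. (2021, Section 6.1.1) has $\nu=2.1$. With a bounded, compactly supported prior, the bound (4) holds however slowly $K$ grows.

Their sound source localization model (Section 6.2) has $\nu=1$, $d=10$ and a uniform prior on $[-2,2]^2$, so that $\beta=5$. For every fixed $K$ and $\sigma^2<4/3$, the surrogate posterior converges to $\mathcal N(0,\frac43I)$, although the true posterior concentrates near the two branches of a hyperbola.

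This collapse is extraordinarily slow. They use $K=20$ and $N=10^5$, for which $\log^*N=3$, so our results are compatible with the good fit that they report. With a common covariance, the asymptotic threshold for the same model would be $N^{5/6+o(1)}$ components.

## 6 Conclusion and perspectives

We have located the number of Gaussian components needed to learn a simulator with Student-type tails. When the variance is infinite, no fixed number is enough. The required growth is very slow, provided that the components may have unrelated scales.

Some questions remain open. Our results concern the global MLE, and a run of EM need not reach it. Theorem 3 lets the tolerance decrease only after $N$ has grown. It does not cover rapidly decreasing tolerances, such as distance quantiles in the collapsed regime, which may exploit the small remaining dependence of the surrogate on $y$.

## 7 Proofs

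Constants $c,C>0$ may change from line to line and do not depend on $K$, $N$ or the mixture considered. We write "w.h.p." for "with probability tending to one". Lemmas 1–4 are stated and proved in Section 7.5, independently of the theorems.

For a finite mixture $p$, put
$$M_k(y)=\|\Gamma_k^{-1/2}(y-c_k)\|,\qquad u(y)=\min_k\{h_k+M_k(y)^2/2\}.$$
Marginal and conditional covariances of members of $\mathcal H$ are $\succeq\sigma^2I$. Hence
$$\max\{p(y),p(\theta,y)\}\le Ce^{-u(y)},\qquad h_1\le P_Nu\le R_N(p)+C.\tag{6}$$
For the same reason, the members of $\mathcal C$ are uniformly bounded and Lipschitz in $x$, and the surrogates (1) are uniformly bounded and Lipschitz in $\theta$.

For $t\ge1$, the shell $\mathcal S_t=\{t<\|y\|\le2t\}$ has probability between $ct^{-\nu}$ and $Ct^{-\nu}$. For $\nu\le2$, fix a large constant $A$ and define
$$\Lambda_j=\min\{a\ge A:\psi^{(-j)}(a)\ge N\}.$$
This equals $\psi^{(j)}(N)$ whenever the latter is defined and at least $A$.

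### 7.1 Proof of Theorem 1

Let $g^\circ$ be a multivariate Cauchy density convolved with $\mathcal N(0,\max(1,\sigma^2)I)$. Then $g^\circ\in\mathcal C$ and $\mathbb E|\log g^\circ|<\infty$. Since $\pi$ is bounded and $\mathbb E\log_+(g^\circ/\pi)\le1$, we get $\mathbb E|\log\pi|<\infty$ and $\mathrm{KL}(\pi,\mathcal C)<\infty$. Applying the reverse Fatou lemma to the mixtures $(1-\tau)\,\pi*\mathcal N(0,\sigma^2I)+\tau g^\circ$, and then letting $\tau\to0$, shows that $\mathrm{KL}(\pi,\mathcal C)\to0$ as $\sigma\to0$.

**Part (i).** Fix $g\in\mathcal C$ with $\mathrm{KL}(\pi,g)<\infty$, and $\tau\in(0,1/4)$. Let $g_0=\mathcal N(0,\sigma^2I)$. We build a competitor from three choices, none depending on $N$.

First, if $\nu\le2$, choose $a$ in Lemma 1 so that $\sum_j\omega_j+\mathbb E\Phi\le\tau$. If $\nu>2$, put $n_1=\infty$, $\omega_j=0$ and $\Phi=0$. In both cases $\mathbb E[\|x\|^2;\|y\|^\nu\le n_1]<\infty$.

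Second, choose $L$ so that
$$\mathbb E\big[|\log g|;\|x\|>L\big]+\mathbb E\big[|\log(\tau g_0)|;\|x\|>L,\|y\|^\nu\le n_1\big]\le\tau .$$

Third, choose a finite location mixture $\bar g$ of $g_0$ with $\bar g\ge(1-\tau)g$ on $\{\|x\|\le L\}$. This is possible because $g$ is positive and is itself a location mixture of $g_0$.

Let $J=\lceil\kappa(N)\rceil$ and
$$\tilde p=(1-2\tau)\bar g+\tau g_0+\sum_{j=2}^J\omega_j\tilde g_j,$$
with the unused weight added to $g_0$. Then $\tilde p\in\mathcal C_K$ for large $N$. When $\nu\le2$ we have $a_J\ge N$, so w.h.p. the sample lies in $\{\|y\|^\nu\le n_J\}$.

Bound $\tilde p$ from below by its first term on $\{\|x\|\le L\}$, by its second term on the rest of $\{\|y\|^\nu\le n_1\}$, and by the sum elsewhere. The law of large numbers gives, w.h.p.,
$$P_N\log(\pi/p^{K,N})\le P_N\log(\pi/\tilde p)\le\mathrm{KL}(\pi,g)+C\tau.\tag{7}$$

Now let $\varphi_p=\log\{(p+\pi)/(2\pi)\}$. By the Arzelà–Ascoli theorem, the closure of $\mathcal C$ is compact for locally uniform convergence. For each $x$ with $\pi(x)>0$, the value $\varphi_p(x)$ is continuous in $p$, and $|\varphi_p|\le C+|\log\pi|$. A compactly and continuously indexed class with an integrable envelope obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8).

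For $p=p^{K,N}$, Pinsker's inequality and the concavity of the logarithm thus give
$$\tfrac18\|p-\pi\|_1^2\le-\int\varphi_p\,\pi=-P_N\varphi_p+o_P(1)\le\tfrac12P_N\log(\pi/p)+o_P(1).$$
Since $g$ and $\tau$ in (7) are arbitrary, (4) follows.

**Part (ii).** Suppose that the MLE is consistent and that $K\le\kappa(N)+j_0$ along a subsequence. Fix $m$. By Lemma 4, w.h.p. $h_1\le C_*$ and $h_m\le C_*^m$. In particular $K\ge m$ eventually, which settles the case $\nu>2$.

Let $\nu\le2$. By Lemma 1 and (6), there is $L\geq2$, independent of $m$, such that $P_Nu\le B:=L\Lambda_K$ with probability at least $1/2$. For large $N$, some sample therefore satisfies all these bounds together with the conclusion of Lemma 3.

At index 1, that lemma gives $C_*\ge\beta\Lambda_K-C\log(L\Lambda_K^2)$. Thus $\Lambda_K$ and $B$ are bounded independently of $N$ and $m$. At index $m$, it then gives $\Lambda_{K+1-m}\le C^m$, that is, $N\le\psi^{(-(K+1-m))}(C^m)$. Hence
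$$\kappa(N)\le K+1-m+\log^*(C^m).$$
This implies $m\le j_0+1+\log^*(C^m)$, which is false for large $m$. ∎

### 7.2 Proof of Theorem 2

**Part (i).** By Lemma 1 and (6), w.h.p. $P_Nu\le B:=2\beta\Lambda$. Let $\underline h=\frac d2\log(\lambda_{\min}(\Gamma_1)/\sigma^2)$. Lemmas 1 and 3 give
$$\beta\Lambda-C\log\Lambda\le\underline h\le h_1\le R_N(p^{K,N})+C\le\beta\Lambda+O_P(\log\Lambda).$$
This proves the estimate of $R_N$. It also proves the estimate of the eigenvalues, because $h_1-\underline h=\frac12\sum_i\log(\lambda_i/\lambda_{\min})$. By (6), $\sup p^{K,N}\to0$, so the $L_1$ distance to $\pi$ tends to 2. The bound on $h_m$ follows from Lemma 3, since $\Lambda_{K+1-m}\ge m\Lambda$.

For the weights, the identity $p=w_kg_k/r_k$ yields
$$-\log p=\sum_kr_k\{-\log g_k+\log(r_k/w_k)\}\ge\sum_kr_kh_k-C.$$
Averaging and using (2) gives $(1-w_1)h_2\le R_N+C$ whenever there is a second component. As $h_2\ge ce^{\Lambda}$ w.h.p., we get $w_1\to1$.

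**Part (ii).** All limits below are in probability. By the Cauchy–Schwarz inequality and (A1),
$$P_N[(1-r_1)(1+\|\theta\|^2)]\to0.\tag{8}$$
Let $Q$ be the probability measure $r_1P_N/w_1$. By (8), the mean and covariance of $\theta$ under $Q$ tend to $m_0$ and $\Sigma_0$.

Put $\zeta(y)=\Gamma_1^{-1/2}(y-c_1)$. The fixed point equations give $Q\zeta=0$ and $Q\|\zeta\|^2\le d$. Since $\lambda_{\min}(\Gamma_1)\to\infty$, we have $\zeta-\zeta(0)\to0$ uniformly on balls.

Let $\tau_L=\Pr(\|y\|>L)$, so that $Q(\|y\|>L)\le2\tau_L$ w.h.p. Splitting $Q\zeta=0$ at $\|y\|=L$ gives
$$(1-2\tau_L)\|\zeta(0)\|\le(2d\tau_L)^{1/2}+o_P(1).$$
As $L$ is arbitrary, $\zeta\to0$ uniformly on balls. The same splitting and Hölder's inequality give
$$\|Q[\theta\zeta^\top]\|\le o_P(1)+(Q\|\theta\|^4)^{1/4}d^{1/2}(2\tau_L)^{1/4}.$$
Therefore $U:=Q[\theta\zeta^\top]\to0$.

The $y$-block of $S_1$ differs from $\Gamma_1$ by at most $\sigma^2$ in operator norm. Multiplying $S_1-\sigma^2I$ on both sides by $\operatorname{diag}(I,\Gamma_1^{-1/2})$ thus gives a matrix tending to $\operatorname{diag}(\Sigma_0-\sigma^2I,I)\succ0$. So w.h.p. the floor is inactive and $g_1$ has covariance $S_1$. It follows that, uniformly on balls,
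$$g_1(\cdot\mid y)=\mathcal N\big(Q\theta+U\zeta(y),\ \operatorname{Cov}_Q(\theta)-UU^\top\big)\to\mathcal N(m_0,\Sigma_0).$$

It remains to control the other components. Let $b_k=\int\|\theta\|^2g_k$. The Gaussian conditioning formula and the fixed point equations give
$$\int\|\theta\|^2g_k(\theta\mid y)\,d\theta\le2b_k(1+M_k(y)^2),\qquad w_kb_k\le P_N[r_k(\|\theta\|^2+\ell\sigma^2)].\tag{9}$$
Since $h_k\ge h_1$, $w_1\to1$ and $M_1=\|\zeta\|\to0$, w.h.p. $\eta_k\le2w_ke^{-M_k^2/2}$ on a given ball, for all $k$. Hence, by (8) and (9),
$$\sum_{k\ge2}\eta_k(y)\int(1+\|\theta\|^2)g_k(\theta\mid y)\,d\theta\le CP_N[(1-r_1)(1+\|\theta\|^2)]\to0 .$$
The squared $\mathrm{MW}_2$ distance to $\mathcal N(m_0,\Sigma_0)$ is $\sum_k\eta_kW_2^2(g_k(\cdot\mid y),\mathcal N(m_0,\Sigma_0))$, which therefore tends to zero. So does the $L_2$ distance, because the $g_k(\cdot\mid y)$ have uniformly bounded $L_2$ norms. ∎

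### 7.3 Proof of Theorem 3

**Part (i).** Write $p=p^{K,N}$ and $e(y)=\|p(\cdot\mid y)-\pi(\cdot\mid y)\|_1$. By Theorem 1 and (5), $\bar e=\int e(y)\pi(y)dy\to0$ in probability.

Since $\int\|\theta\|^4g_k\le3b_k^2$, (9) and Jensen's inequality give $\int\|\theta\|^4p\le C$ w.h.p. Let $\mathcal M_L$ be the finite Gaussian mixtures on $\mathbb R^\ell$ with covariances $\succeq\sigma^2I$ and fourth moment at most $L$. By Markov's inequality, $p(\cdot\mid y)\in\mathcal M_L$ outside a set of $\pi$-probability at most $C/L+\|p-\pi\|_1$.

The set $\mathcal M_L$ is totally bounded for $D$. For $L_2$, its members are uniformly bounded, Lipschitz and tight. For $\mathrm{MW}_2$, we have
$$W_2^2(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma'))\le\|m-m'\|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2 .$$
The mixing laws of $(m,\Sigma^{1/2})$ have bounded fourth moments, so they form a totally bounded set for the Euclidean $W_2$ distance.

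Next, if $s\in\mathcal M_L$ and $s'$ is a surrogate with $D(s,s')\le\epsilon$, then $\|s-s'\|_1\le\xi_L(\epsilon)$, where $\xi_L(\epsilon)\to0$ as $\epsilon\to0$. For $L_2$, this follows from
$$\|s-s'\|_1=2\int(s-s')_+\le C\rho^{\ell/2}\|s-s'\|_2+2L\rho^{-4},\qquad\rho>0 .$$
For $\mathrm{MW}_2\geq W_2$, smoothing both Lipschitz densities at scale $r$ gives $\|s-s'\|_\infty\le Cr+C\epsilon r^{-\ell-1}$. The $L_2$ case then applies, as $\|s-s'\|_2^2\le2\|s-s'\|_\infty$.

Partition $\mathcal M_L$ into $J=J(L,\epsilon)$ Borel cells of diameter at most $\epsilon$. The cells that $p(\cdot\mid y)$ visits with $\pi$-probability below $1/(LJ)$ have total probability at most $1/L$. On the other cells $\alpha(y)\ge1/(LJ)$, and (3) gives
$$\|q^{K,N}_\epsilon(\cdot\mid y)-\pi(\cdot\mid y)\|_1\le LJ\bar e+\xi_L(\epsilon)+e(y).$$
Elsewhere this distance is at most 2. Integrate, and let $N\to\infty$, $\epsilon\to0$ and $L\to\infty$, in that order.

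**Part (ii).** Fix $y$. By Theorem 2(ii), w.h.p. every $z$ in a given ball is accepted. Hence $\alpha(y)\to1$ in probability. The $L_1$ distance from (3) to the prior is at most $2(1-\alpha(y))$, and dominated convergence concludes. ∎

### 7.4 Proof of Theorem 4

Define $T$ by $T^\nu=N^{1-\gamma}$. Since $(1-\gamma)\beta=\gamma$, we have $T^{d(1-\nu/2)}=N^\gamma$.

**Part (i).** We repeat the proof of Theorem 1(i) with different tail components. Take $0<b<\nu/2$. For each dyadic $t\ge t_1$, choose a $t^b$-net of $\mathcal S_t$ with at most $Ct^{d(1-b)}$ points. At each net point $z$, place the component $\mathcal N((0,z),\sigma^2I)$ with weight $t^{-d-1}$.

On $\mathcal S_t$, the loss of these components is at most $\Phi=C(\log t+t^{2b}+\|\theta\|^2)$. Their total weight and $\mathbb E\Phi$ tend to zero as $t_1\to\infty$. They can thus replace the components of Lemma 1, with $n_1=t_1^\nu$.

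Keep only the shells with $t\le T$. Give each of the $O_P(N^\gamma)$ sample points with $\|y\|>T$ its own component, centred at that point, with covariance $\sigma^2I$ and weight $N^{-2}$. These points contribute $O_P(N^{\gamma-1}\log N)=o_P(1)$ to the loss. For $b$ close to $\nu/2$, the total number of components is w.h.p. at most $N^{\gamma+\delta}$, and all have covariance $\sigma^2I$. So (7) holds, and (4) follows as before.

**Part (ii).** Comparison with one centred spherical Gaussian of variance $N^C$ shows that $R_N(p^{K,N})\le C\log N$ w.h.p. The constraint gives $h_k\le h_1+C$ for every component. Each ellipsoid $\{M_k\le\rho\}$ therefore has volume at most $C\rho^de^{h_1}$.

Define $\rho$ by $K\rho^de^{h_1}=c'T^d$. For small $c'$, the probabilities of the intersections of these ellipsoids with $\mathcal S_T$ sum to at most $\Pr(\mathcal S_T)/16$. Since $K\log N/N=o(T^{-\nu})$, inequality (10) below shows that w.h.p. a fraction at least $cT^{-\nu}$ of the sample lies outside all the ellipsoids. By (6),
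$$C\log N\ge P_Nu\ge cT^{-\nu}\rho^2\geq c\,\big(N^\gamma K^{-1}e^{-h_1}\big)^{2/d}.$$
Hence $e^{h_1}\ge N^{\delta/2}$ w.h.p., and $\sup p^{K,N}\to0$ by (6). ∎

### 7.5 Auxiliary results

#### 7.5.1 Covering the tails

For $\nu\le2$ and $n\ge e$, put $v(n)=\exp(2\beta\psi(n)/d)$. This equals $n^{(2-\nu)/\nu}$ if $\nu<2$, and $\log n$ if $\nu=2$. By (A2),
$$\Pr(\|y\|^\nu>n)\le C/n,\qquad\mathbb E[\|y\|^2;\|y\|^\nu\le n]\le Cv(n).$$

**Lemma 1.** *Let $\nu\le2$, $a\ge A$, $a_j=\psi^{(-j)}(a)$ and $n_j=a_j\log a_j$. There are weights $\omega_j$, densities $\tilde g_j\in\mathcal H$ for $j\ge2$, and a function $\Phi\ge0$, such that*
$$-\log(\omega_j\tilde g_j)\le\Phi\quad\text{on }\{n_{j-1}<\|y\|^\nu\le n_j\},$$
*and $\sum_j\omega_j+\mathbb E\Phi\to0$ as $a\to\infty$. If $a_J\ge N$, the sample lies in $\{\|y\|^\nu\le n_J\}$ with probability at least $1-C/\log N$. Moreover, for every sequence $K$,*
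$$\min_{\mathcal C_K}R_N\le\beta(\Lambda_K+\log\Lambda_K)+O_P(1).$$

*Proof.* Take $\omega_j=1/n_{j-1}$ and
$$\tilde g_j=\mathcal N(\theta;0,\sigma^2I)\,\mathcal N(y;0,\sigma^2n_{j-1}v(n_j)I).$$
We have $\log n_{j-1}\le a_{j-1}$ and $\psi(n_j)\le2a_{j-1}$. On the $j$-th region we may therefore set
$$\Phi=C\Big(a_{j-1}+\|\theta\|^2+\frac{\|y\|^2}{n_{j-1}v(n_j)}\Big),$$
and $\Phi=0$ on $\{\|y\|^\nu\le n_1\}$. Then
$$\mathbb E\Phi\le C\sum_{j\ge1}\frac1{\log a_j}+C\,\mathbb E[\|\theta\|^2;\|y\|^\nu>n_1].$$
Since $\log a_j\ge a_{j-1}\ge2^{j-1}a$, this series and $\sum_j\omega_j$ are at most $2/a$. This proves the first claim. The second follows from a union bound.

For the third, take $a=\Lambda_K$. Use the components $j=2,\dots,K$, and give the remaining weight, which is at least $1/2$, to $\mathcal N(\theta;0,\sigma^2I)\mathcal N(y;0,\sigma^2v(n_1)I)$. On $\{\|y\|^\nu\le n_1\}$, the loss is at most
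$$\beta\psi(n_1)+C\big(1+\|\theta\|^2+\|y\|^2/v(n_1)\big),$$
and $\psi(n_1)\le a+\log a$. The second term, restricted to this set, and $\Phi$ have expectations bounded uniformly in $a$. Markov's inequality concludes. ∎

#### 7.5.2 What the first components leave uncovered

**Lemma 2.** *Let $p$ be a finite mixture with $h_m<\infty$, and let $t\ge1$. There are $m$ slabs in $\mathbb R^d$, whose intersections with $\mathcal S_t$ have probabilities summing to at most $\Pr(\mathcal S_t)/16$, outside which*
$$u(y)\ge\min\{h_{m+1},\ c\,t^2m^{-2}e^{-2h_m/d}\}.$$
*For $m=1$, one may replace $h_1$ by $\underline h=\frac d2\log(\lambda_{\min}(\Gamma_1)/\sigma^2)$.*

*Proof.* For $k\le m$, let $e_k$ be a unit eigenvector for the smallest eigenvalue of $\Gamma_k$. This eigenvalue is at most $\sigma^2e^{2h_m/d}$, and for $k=1$ it equals $\sigma^2e^{2\underline h/d}$.

The slab $\{|e_k^\top(y-c_k)|\le\rho t/m\}$ meets $\mathcal S_t$ in volume at most $C\rho t^d/m$, hence in probability at most $C\rho t^{-\nu}/m$. Fix $\rho$ small enough. Outside the slab, $M_k^2\ge\rho^2t^2/(m^2\lambda_{\min}(\Gamma_k))$. For $k>m$, use $h_k\ge h_{m+1}$. ∎

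We transfer this to the sample with the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of finite VC dimension, they imply that w.h.p. every set $E$ in the class satisfies
$$\tfrac12\Pr(E)-C\frac{\log N}N\le P_N(E)\le2\Pr(E)+C\frac{\log N}N.\tag{10}$$
We use the class of sets defined by at most three quadratic inequalities in $y$. It contains the shells and their intersections with a slab or an ellipsoid.

**Lemma 3.** *Let $\nu\le2$ and $K\le\log N$. W.h.p., simultaneously for all $p\in\mathcal C_K$, $B\ge\max(2,P_Nu)$ and $m\le K$,*
$$h_m\ge\beta\Lambda_{K+1-m}-C\log(Bm\Lambda_{K+1-m}).$$
*For $m=1$, the same bound holds for $\underline h$.*

*Proof.* Work on the event (10) and put $N'=N/\log^3N$. We first show that, whenever $h_j<\infty$,
$$H:=\min\{h_{j+1},N'\}\le\psi^{(-1)}(z_j),\qquad z_j:=h_j/\beta+C_1\log(Bj).\tag{11}$$

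If $t^\nu\le N'$, then $(j+1)\log N/N=o(t^{-\nu})$ uniformly. By (10), the part of $\mathcal S_t$ outside the $j$ slabs of Lemma 2 has empirical mass at least $ct^{-\nu}$. Summing over $t\in\{1,2,4,\dots\}$ gives, for a constant $c_0\le1$,
$$B\ge c_0\sum_{t^\nu\le N'}t^{-\nu}\min\{H,\ t^2j^{-2}e^{-2h_j/d}\}.$$

Put $n=c_0H/(2B)$. If $n<e$, then (11) holds for large $C_1$. Otherwise, the minimum cannot equal $H$ for any $t^\nu\le n$, since that term alone would contribute at least $2B$. Hence
$$Bj^2e^{2h_j/d}\ge c_0\sum_{t^\nu\le n}t^{2-\nu}\ge c\,v(n).$$
Taking logarithms gives $\psi(n)\le h_j/\beta+C\log(Bj)$. As $\psi(H)\le\psi(n)+\log(H/n)$, (11) follows.

We now iterate (11), assuming $h_m<\infty$. Put $s_m=z_m+C_2$ and $s_{j+1}=\psi^{(-1)}(s_j)$, where $C_2\ge A$ is a large constant. If $z_j+C_2\le s_j$, then (11) gives
$$\min\{h_{j+1},N'\}\le\psi^{(-1)}(s_j-C_2)\le e^{-C_2}s_{j+1}.$$
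If moreover $h_{j+1}<N'$, then, using $B(j+1)\le(Bj)^2$,
$$z_{j+1}+C_2\le e^{-C_2}s_{j+1}/\beta+2s_j\le s_{j+1}.$$
The induction thus continues until $h_{j+1}\ge N'$. This happens at $j=K$ at the latest, because $h_{K+1}=\infty$. Therefore
$$N'\le s_{K+1}=\psi^{(-(K+1-m))}(s_m).$$

Finally, $G(s)=s+4\log s$ satisfies $\exp G(s)\ge G(e^s)$ for $s\ge2$. Iterating this inequality gives, for large $N$,
$$\psi^{(-(K+1-m))}(G(s_m))\ge N'\log^4N'\ge N.$$
So $\Lambda_{K+1-m}\le G(s_m)$, which implies $s_m\ge\Lambda_{K+1-m}-4\log\Lambda_{K+1-m}$. This is the claim. For $m=1$, Lemma 2 allows the induction to start with $\underline h$ in place of $h_1$. ∎

#### 7.5.3 Components needed in the centre

**Lemma 4.** *For every $\nu>0$, there are $C_*$ and $\delta_1,\delta_2,\ldots>0$ such that every finite mixture with $\|p-\pi\|_1\le\delta_m$ satisfies $h_m\le C_*^m$.*

*Proof.* If $h_1>C_*$ and $C_*$ is large, then $p(y)\le\pi(y)/2$ on the unit ball, by (6). This gives $\delta_1$.

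Suppose that $h_m\le C_*^m$ and $h_{m+1}>C_*^{m+1}$. Apply Lemma 2 with $t=t_0m^2\exp(2C_*^m/d)$. Outside the slabs, $u\ge\min\{C_*^{m+1},c\,t_0t\}$.

By (6) and (A2), $p(y)\le\pi(y)/2$ at every point of $\mathcal S_t$ where $u\ge(d+\nu)\log t+C$. Choose first $t_0$ and then $C_*$ large, independently of $m$. Both terms of the minimum then exceed this level, so that $\|p-\pi\|_1\ge\frac{15}{32}\Pr(\mathcal S_t)$. It suffices to take $\delta_{m+1}=\min\{\delta_m,\Pr(\mathcal S_t)/4\}$. ∎

## References

Blanchard, M., Jaffe, A. Q., and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Chong, M. C., Nguyen, H. D., and Nguyen, T. (2024). Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. *Transactions on Machine Learning Research*.

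Coretto, P. and Hennig, C. (2025). Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. *Journal of Multivariate Analysis*, 209:105446.

Deleforge, A., Forbes, F., and Horaud, R. (2015). High-dimensional regression with Gaussian mixtures and partially-latent response variables. *Statistics and Computing*, 25:893–911.

Delon, J. and Desolneux, A. (2020). A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM Journal on Imaging Sciences*, 13:936–970.

Feldmann, A. and Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. *Performance Evaluation*, 31:245–279.

Forbes, F., Nguyen, H. D., Nguyen, T. T., and Arbel, J. (2021). Approximate Bayesian computation with surrogate posteriors. Preprint, February 12, 2021.

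Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *The Annals of Statistics*, 28:1105–1127.

Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *The Annals of Statistics*, 13:795–800.

Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location–scale mixtures. *The Annals of Statistics*, 32:1313–1340.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *Journal of Statistical Planning and Inference*, 19:137–158.

Rakhlin, A., Panchenko, D., and Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probability and Statistics*, 9:220–229.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

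Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318.
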